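# Knots Can Make Federated Spatial Likelihood Estimation Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated spatial model can ignore the dependence between workers, or it can pass that dependence through $m$ shared knots. Shi et al. (2025b) support the second choice with a Kullback–Leibler inequality and with simulations. We ask whether the resulting likelihood estimates the right parameter.

We consider a noisy periodic Matérn field of smoothness $\nu$ in dimension $d\le 3$, observed at $N$ random sites that are split at random among workers holding $n$ sites each. Put $k_n=n^{d/(2\nu+d)}$ and $k_N=N^{d/(2\nu+d)}$. The estimator of the microergodic parameter is consistent when $m\ll k_n$, which includes the independence model, and when $m\gg k_N$. In between it is inconsistent, apart from isolated tunings, even with two workers. With many workers, it is too small by a universal factor for $k_n\ll m\ll\sqrt{k_nk_N}$ and too large by another for $\sqrt{k_nk_N}\ll m\ll k_N$. For the exponential covariance in one dimension, the factors are $0.382$ and $1.166$. A one-round correction based on a shared random seed restores consistency for every $m$, with error $m^{-1/2+o(1)}$ inside the window.

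**Keywords:** Federated spatial modeling, fixed-domain asymptotics, low-rank approximation, microergodic parameter.

## 1 Introduction

Monitoring networks run by different operators often cover the same region without being able to pool their records. Fitting one Gaussian process to all of them is difficult, because the likelihood involves covariances between sites held by different workers.

Two substitutes for the likelihood are common. The *independence model* sets these covariances to zero. The *low-rank model* keeps each worker's own covariance matrix and approximates the rest through $m$ knots. Shi et al. (2025b, Proposition 4) prove that the Kullback–Leibler (KL) divergence of the low-rank model from the truth exceeds that of the independence model by at most $m$. They also report better parameter estimates in simulations, and they develop an asynchronous algorithm for maximizing the low-rank likelihood.

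However, a KL comparison at the true parameter does not locate the maximizer. The independence score is a sum of genuine scores and has mean zero. The low-rank score has no such protection. Can adding knots turn a consistent estimator into an inconsistent one?

This article shows that it can, and determines when. The relevant scales are $k_n$, the number of frequencies that one worker can resolve above the noise, and $k_N$, the same number for the pooled data. Let $\phi$ be the microergodic parameter, which is the combination of variance and range that can be estimated on a fixed domain. When the number of workers grows, its low-rank estimator behaves as follows.

| Number of knots | Limit of $\hat\phi/\phi_0$ | Value for $d=1$, $\nu=1/2$ |
|---|---|---|
| $m\ll k_n$ | $1$ | $1$ |
| $k_n\ll m\ll\sqrt{k_nk_N}$ | $c_-<1$ | $3(1+20\sqrt3)/280$ |
| $\sqrt{k_nk_N}\ll m\ll k_N$ | $c_+>1$ | $3/10+\sqrt3/2$ |
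| $m\gg k_N$ | $1$ | $1$ |

The constants depend only on $d$ and $\nu$, and they can be arbitrarily far from one.

The article makes three contributions. First, it characterizes the sequences of knot numbers for which the estimator is consistent, with the range and the noise variance estimated jointly. Second, it computes the limit of the estimator and traces the change of sign to two competing effects. Third, it gives a federated correction whose error bound improves with $m$ until it reaches the exponent of the centralized rate.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 describes the correction. Section 5 states the results, and Section 6 evaluates the constants. The proofs are in the Appendix.

## 2 Background

### 2.1 Low-Rank Likelihoods

The model studied here is the predictive process of Banerjee et al. (2008) with a block-diagonal residual. It is also known as the partially independent training conditional (Quiñonero-Candela and Rasmussen, 2005) and as the block full-scale approximation (Sang et al., 2011).

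Related approximations are known to distort estimates. Finley et al. (2009) and Bauer et al. (2016) discuss bias in the noise variance, and Rambelli and Sigrist (2025) measure biases by simulation. Stein (2014) studies the KL divergence of low-rank approximations, and Song et al. (2022) study their prediction error.

The closest result on estimation is that of Shi et al. (2025a). They prove consistency and asymptotic normality when the residual is zero and the low-rank model generates the data. We know of no earlier limit theory for the low-rank plus block-diagonal likelihood when the data come from the parent process.

### 2.2 Fixed-Domain Asymptotics

For $d\le3$, the Matérn variance $\sigma^2$ and range $\beta$ can be estimated consistently only through $\sigma^2\beta^{-2\nu}$ (Zhang, 2004). With measurement noise, the exact likelihood attains the rate $k_N^{-1/2}$. Chen et al. (2000) proved this for the Ornstein–Uhlenbeck process, and Tang et al. (2021) proved it for Matérn fields with a fixed range, under eigenvalue conditions.

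Among approximate likelihoods, Zhang et al. (2021) analyze Vecchia's, and Bachoc et al. (2019) show that pairwise likelihoods can be inconsistent. The failure found here differs in that it is created by refining a consistent approximation.

Our proofs borrow two standard tools: the frequency decomposition of shift-invariant spaces (de Boor et al., 1994), and the comparison of empirical and population covariance operators (Caponnetto and De Vito, 2007).

## 3 Federated Low-Rank Spatial Modeling

Fix $d\le3$ and $\nu>0$, and put $\alpha=2\nu+d$. On the torus $\mathbb R^d/\mathbb Z^d$, define
$$
c_\kappa(s,s')=\sum_{h\in\mathbb Z^d}\mu_h\exp\{2\pi\mathrm i\,h\cdot(s-s')\},\qquad \mu_h=(\kappa^2+|h|^2)^{-\alpha/2}.
$$
By Poisson summation, $\phi c_\kappa$ is the periodized Matérn covariance, with $\kappa=\sqrt{2\nu}/(2\pi\beta)$ and $\phi$ a known multiple of $\sigma^2\beta^{-2\nu}$. Periodic versions are a customary setting for fixed-domain likelihood theory (Stein, 1999, Section 6.7).

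Each of $J$ workers holds $n$ of the $N=Jn$ observations
$$
z_i=w(s_i)+\epsilon_i .
$$
Here $w$ is a centered Gaussian process with covariance $\phi_0c_{\kappa_0}$. The errors $\epsilon_i$ are independent $\mathcal N(0,v_0)$ variables, independent of $w$.

The knots form the regular grid with spacing $1/M$, so $m=M^d$. Let $C_\kappa$ be the matrix of $c_\kappa$ at the sites, $K$ its matrix at the knots, and $C_*$ the cross matrix. The low-rank model with full local covariance replaces $C_\kappa$ by
$$
G_\kappa=Q_\kappa+\operatorname{bd}(C_\kappa-Q_\kappa),\qquad Q_\kappa=C_*K^{-1}C_*^\top,
$$
where $\operatorname{bd}$ keeps the $J$ within-worker blocks. The case $m=0$, with $Q_\kappa=0$, is the independence model. The estimator $(\hat\phi,\hat\kappa,\hat v)$ is any minimizer of
$$
L(\phi,\kappa,v)=\log\det(\phi G_\kappa+vI)+z^\top(\phi G_\kappa+vI)^{-1}z \tag{1}
$$
over a product $\Theta$ of three compact intervals in $(0,\infty)$.

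**Remark 1 (Role of the optimizer).** The proofs use only the first-order optimality conditions in $\phi$ and $v$. The results therefore apply to every stationary point of (1) in $\Theta$, whether it is reached synchronously or asynchronously.

## 4 Shared-Seed Federated Correction

The bias of the score depends on covariances between sites of different workers, which no party can compute. The workers can nevertheless *sample* from these covariances. If they draw the Fourier coefficients of a synthetic field from the same seed, each can evaluate that field at its own sites. The values then have the correct joint law, and no site is exchanged.

**Algorithm 1 (Shared-seed correction).**

1. Minimize (1). Put $V=\{I+(\hat\phi/\hat v)G_{\hat\kappa}\}^{-2}$ and $W=G_{\hat\kappa}V$.
2. Fix any $\kappa^\dagger>0$. From a seed independent of the data, the workers generate one Gaussian field with covariance $c_{\kappa^\dagger}$. Let $w^\dagger$ be the vector of its values at the sites.
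3. The server returns the solution $(\tilde\phi,\tilde v)$ of the two linear equations
$$
z^\top Uz=\tilde\phi\;w^{\dagger\top}Uw^\dagger+\tilde v\operatorname{tr}U,\qquad U\in\{W,V\}. \tag{2}
$$

Equations (2) are variance-component equations in the style of Rao (1971), with one expectation replaced by a simulation as in McFadden (1989) and Gouriéroux et al. (1993).

They require one round of communication. With $\Sigma=\phi G_{\hat\kappa}+vI$, the six coefficients in (2) are $-\hat v^2$ times derivatives in $(\phi,v)$ of $\log\det\Sigma$ and of $y^\top\Sigma^{-1}y$, for $y\in\{z,w^\dagger\}$. Let $B_j$ be worker $j$'s rows of $C_*K^{-1}$, and let $R_j$ be its block of $\phi(C_{\hat\kappa}-Q_{\hat\kappa})+vI$. By the Woodbury identity, it suffices to send
$$
\log\det R_j,\qquad B_j^\top R_j^{-1}B_j,\qquad B_j^\top R_j^{-1}y_j,\qquad y_j^\top R_j^{-1}y_j,
$$
with their derivatives up to order two. This amounts to $O(1+m^2)$ numbers per worker.

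## 5 Theoretical Analysis

Put
$$
k_n=n^{d/\alpha},\qquad k_N=N^{d/\alpha},\qquad k=\operatorname{median}(k_n,m,k_N),\qquad \rho=\frac{\phi_0}{v_0}\,nM^{-\alpha}.
$$
Thus $\rho$ is one worker's signal-to-noise ratio at the scale of the knots. Up to fixed factors,
$$
\rho=(k_n/m)^{\alpha/d},\qquad J\rho=(k_N/m)^{\alpha/d},\qquad J\rho^2=(k_nk_N/m^2)^{\alpha/d}.
$$

For nonzero $\theta\in(-\frac12,\frac12]^d$, let $Z_r(\theta)=\sum_{l\in\mathbb Z^d}|\theta+l|^{-r\alpha}$. With integrals over this cube, define
$$
I_1=\int\Big(Z_2-\frac{2Z_4}{Z_2}+\frac{Z_3^2}{Z_2^2}\Big),\qquad
I_2=\int\Big(Z_2-\frac{2Z_3}{Z_1}+\frac{Z_2^2}{Z_1^2}\Big),
$$
$$
c_-=\frac{I_1}{I_2},\qquad c_+=\int\frac{Z_1Z_3}{Z_2^2}. \tag{3}
$$
The proof of Theorem 2 shows that $0<c_-<1<c_+<\infty$.

All limits are taken as $n\to\infty$, with $J$ and $m$ depending on $n$. The following assumptions hold throughout.

**Assumption 1 (Random partition).** The $N$ sites are independent and uniform on the torus, and independent of $w$ and $\epsilon$.

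**Assumption 2 (Local sample size).** For some $\varepsilon>0$, we have $2\le J\le n^{1/\varepsilon}$ and $k\le n^{1-\varepsilon}$.

**Assumption 3 (Parameter set).** The interior of the $v$-interval contains $v_0$. The interior of the $\phi$-interval contains $[c_-\phi_0,c_+\phi_0]$.

Assumption 2 places no restriction on $m$ if $J\le n^a$ for some $a<2\nu/d$. The $\kappa$-interval may be a single point and need not contain $\kappa_0$.

### 5.1 A Deterministic Equation for the Estimator

The knots cannot distinguish frequencies that agree modulo $M$. Write $h=M(\theta+l)$, with $l\in\mathbb Z^d$ and $\theta\in M^{-1}\mathbb Z^d\cap(-\frac12,\frac12]^d$. This splits the frequencies into $m$ classes indexed by $\theta$.

Fix $u>0$ and put $g(x)=x/(1+ux)$. On each class, define
$$
\lambda_l=\rho\,(|\theta+l|^2+\kappa^2/M^2)^{-\alpha/2},\qquad \Lambda=\operatorname{diag}(\lambda_l),\qquad f=g(\Lambda),
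$$
$$
e=\big(\sqrt{\lambda_l/\operatorname{tr}\Lambda}\,\big)_l,\qquad P^\perp=I-ee^*,\qquad E=P^\perp\Lambda P^\perp .
$$
With $a_r=e^*f^re$, set
$$
\Delta=1+u(J-1)a_1,\qquad \chi=\frac{u(J-1)}{\Delta},\qquad q=\frac{Ja_1}{\Delta},\qquad \xi=\frac{a_2}{a_1^2}-1,
$$
and let $Y=f-\chi fee^*f$ and $Y'=P^\perp YP^\perp$. Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, define
$$
\begin{aligned}
\mathcal N_\theta&=q^2\{1+(1+1/J)\xi\}+J\|Y'\|_2^2,\\
\mathcal D_\theta&=q^2(1+2\xi/J)+\|Y'\|_2^2+(J-1)\|g(E)\|_2^2,\\
\mathcal R_n(u,\kappa)&=\sum_\theta\mathcal N_\theta\Big/\sum_\theta\mathcal D_\theta .
\end{aligned}\tag{4}
$$
For $m=0$, put $\mathcal R_n=1$. Let $\hat t=\hat\phi/\phi_0$, and let $\operatorname{clip}$ be the projection onto the interval of admissible values of $\hat t$.

**Proposition 1.** The estimator $\hat v$ is consistent. If $\mathcal R_n(u,\kappa)$ converges locally uniformly to a continuous function $\mathcal R(u)$, then
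$$
\hat t-\operatorname{clip}\{\mathcal R(\hat t)\}\to0\quad\text{in probability.}
$$

The bias is therefore governed by
$$
\mathcal N_\theta-\mathcal D_\theta=(J-1)\Big\{\frac{q^2\xi}{J}-\big(\|g(E)\|_2^2-\|Y'\|_2^2\big)\Big\}, \tag{5}
$$
which is a difference of two nonnegative terms.

The two terms have a common cause. The model gives each worker an independent residual field, whereas the workers actually share one. The part of that field which overlaps with the knot basis does not average out across workers, so it is absorbed into the fitted knot values. This makes the knot values too rough, which gives the first term. It also makes every worker's residuals too small, which gives the second.

### 5.2 The Window of Inconsistency

**Theorem 1 (Outside the window).** If $m/k_n\to0$ or $m/k_N\to\infty$, then $\hat t\to1$ in probability.

**Theorem 2 (Many workers).** Suppose that $J\to\infty$.

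(a) If $m/k_n$ has a limit in $(0,\infty)$, then $\Pr(\hat t<1-\eta)\to1$ for some $\eta>0$.

(b) If $k_n\ll m\ll k_N$ and $J\rho^2\to\zeta\in[0,\infty]$, then $\hat t$ converges in probability to the unique positive solution of
$$
t=\frac{c_++\zeta I_1t^2}{1+\zeta I_2t^2}. \tag{6}
$$
This solution is $c_+$ for $\zeta=0$ and is understood as $c_-$ for $\zeta=\infty$. It equals one only for $\zeta=\zeta_*:=(c_+-1)/(I_2-I_1)$.

(c) If $m/k_N$ has a limit in $(0,\infty)$, then $\Pr(\hat t>1+\eta)\to1$ for some $\eta>0$.

**Theorem 3 (A fixed number of workers).** For each $J\ge2$, there is a finite nonempty set $\mathcal Z_J\subset(0,\infty)$, depending only on $J$, $d$ and $\nu$, with the following property. If $\rho\to\rho_\infty\in(0,\infty)\setminus\mathcal Z_J$, then $\Pr(|\hat t-1|>\eta)\to1$ for some $\eta>0$. With probability tending to one, the error is negative if $\rho_\infty>\max\mathcal Z_J$ and positive if $\rho_\infty<\min\mathcal Z_J$.

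Every sequence has a subsequence along which $J$, $m/k_n$, $m/k_N$ and $m^2/(k_nk_N)$ converge in $[0,\infty]$. The three theorems therefore give a complete classification.

**Corollary 1.** The estimator $\hat\phi$ is consistent if and only if every subsequence has a further subsequence along which one of the following holds:

- $m/k_n\to0$ or $m/k_N\to\infty$;
- $J\to\infty$ and $J\rho^2\to\zeta_*$;
- $J$ is constant, $\rho$ converges to a point of $\mathcal Z_J$, and $\hat t\to1$ in probability.

In the last two cases, the two biases in (5) happen to cancel at the true parameter. At the finitely many points of $\mathcal Z_J$, the value $t=1$ solves the limiting equation. We have not excluded further solutions there, which is why the third case carries its final clause.

### 5.3 The Corrected Estimator

**Theorem 4.** For every sequence $m\ge0$ satisfying Assumption 2 and every $a>0$, the output of Algorithm 1 satisfies
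$$
\Pr\big(|\tilde\phi-\phi_0|>n^ak^{-1/2}\big)\to0 .
$$

Inside the window, the error is thus at most $m^{-1/2+o(1)}$. At $m=k_N$, where the uncorrected estimator can still be inconsistent, the bound has the exponent of the centralized rate. For comparison, the standard deviation of the independence score, divided by its expected slope, is at least of order $k_n^{-1/2}$ for every $J$. This is proved at the end of Section A.2, together with the following remarks.

**Remark 2 (Choice of basis).** Let $M$ be odd. If the knot values are replaced by the Fourier coefficients with $h\in(-M/2,M/2)^d$, then the uncorrected estimator is consistent for every $m$. The choice between knots and eigenfunctions therefore has statistical consequences.

**Remark 3 (Covariates).** Suppose that the mean is $X\gamma$, where $X$ has a fixed number of columns and is independent of $(w,\epsilon)$ given the sites. If $J^2\le k$, then all results hold with $\gamma$ estimated jointly and $z$ replaced by $z-X\hat\gamma$ in (2).

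## 6 Explicit Examples

**Example 1 (Exponential covariance).** Let $d=1$ and $\nu=1/2$, and put $y=\sin^2\pi\theta$. From $Z_1=\pi^2/y$ and $Z_r''=2r(2r+1)Z_{r+1}$, we obtain $Z_r=(\pi^2/y)^rp_r$, where
$$
p_2=1-\tfrac23y,\qquad p_3=1-y+\tfrac2{15}y^2,\qquad p_4=1-\tfrac43y+\tfrac25y^2-\tfrac4{315}y^3 .
$$
In terms of $x=3-2y=2+\cos2\pi\theta$, the integrands of $I_1$, $I_2$ and $c_+$ are
$$
\frac{\pi^4}{525}\Big(1+\frac4x+\frac{84}{x^2}\Big),\qquad \frac{8\pi^4}{45},\qquad \frac3{10}\Big(1+\frac9x-\frac6{x^2}\Big).
$$
Since $\int x^{-1}=3^{-1/2}$ and $\int x^{-2}=2\cdot3^{-3/2}$,
$$
c_-=\frac{3(1+20\sqrt3)}{280}\approx0.382,\qquad c_+=\frac3{10}+\frac{\sqrt3}2\approx1.166 .
$$

**Example 2 (Rough fields).** In each dimension, $c_+\to\infty$ and $c_-\to0$ as $\nu\to0$. Indeed, $Z_1\to\infty$, while $Z_2$ and $Z_3$ have finite positive limits. Fatou's lemma gives $c_+\to\infty$ and $\liminf I_2\ge\int|\theta|^{-2d}=\infty$. On the other hand, $Z_3^2\le Z_2Z_4$ bounds the integrand of $I_1$ by
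$$
Z_2-Z_4/Z_2\le2\sum_{l\ne0}|\theta+l|^{-2\alpha},
$$
which stays bounded.

The window is of practical size. The prediction experiment of Shi et al. (2025b, Section 6.2) has $d=2$, $\nu=1/2$, $n=5000$, $J=10$ and $m=500$, while $k_n\approx292$ and $k_N\approx1357$. This comparison ignores constants, and our asymptotic results do not contradict their finite-sample findings.

## 7 Conclusion

When workers sample a common region, the low-rank likelihood generally converges to the wrong microergodic parameter if its knots resolve more than one worker can see and less than all workers can see together. The independence likelihood remains consistent in the same situation. One further round of communication removes the bias and turns the extra knots into a faster rate.

Our proofs require a periodic field, uniform sites and a regular knot grid. Extending them to bounded domains and irregular knots is the natural next step. Partitions into contiguous regions also remain to be studied, as does the limiting distribution of the corrected estimator.

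## Appendix A

We divide $z$ by $\sqrt{v_0}$ and multiply $\mu_h$ by $\phi_0/v_0$. Both estimators are equivariant under this change, so we may take $\phi_0=v_0=1$.

The symbol $\|\cdot\|$ denotes the vector or operator norm. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $J$ or $m$, and they are uniform for $(u,\kappa)$ in a compact set. We write $X\prec b$, or $X=O_\prec(b)$, if $\Pr(|X|>n^ab)\le n^{-a'}$ for all $a,a'>0$ and all large $n$, with the same uniformity.

Put
$$
\ell=k^{1-\alpha/d},\qquad \bar\rho=nk^{-\alpha/d}\in[1/J,1],\qquad H=k(1+J\bar\rho^2).
$$
Then
$$
N\ell=J\bar\rho k,\qquad \ell J\bar\rho\le H/n,\qquad N\ell^2\le Hk/n. \tag{A1}
$$
Each of $\ell$, $1/k$ and $k/n$ is bounded by a negative power of $n$.

### A.1 Derivation of the Ratio in Equation (4)

Let $\mathcal H$ be the reproducing kernel Hilbert space of $c_\kappa$, and let $\varphi_s=c_\kappa(\cdot,s)$. In the orthonormal Fourier basis of the complexification, $\varphi_s$ has coordinates $\sqrt{\mu_h}\exp(-2\pi\mathrm i\,h\cdot s)$. Hence
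$$
\Lambda:=n\int\varphi_s\otimes\varphi_s\,ds=\operatorname{diag}(n\mu_h).
$$
Let $P$ project onto the span of the $\varphi_s$ at the knots. A discrete Fourier transform over the knots shows that $P=ee^*$ on each class. The operators of Section 5.1 are thus restrictions of operators on $\mathcal H$, for which we use the same letters.

Set $\mathcal K=P\mathcal H\oplus(P^\perp\mathcal H)^J$. For a site $s_i$ of worker $j$, let $\psi_i\in\mathcal K$ have $P\varphi_{s_i}$ in position $0$, $P^\perp\varphi_{s_i}$ in position $j$, and zero elsewhere. Define $S:\mathcal K\to\mathbb R^N$ and $\iota:\mathcal H\to\mathcal K$ by
$$
(Sx)_i=\langle x,\psi_i\rangle,\qquad \iota y=(Py;P^\perp y,\dots,P^\perp y).
$$
Then $\iota^*\psi_i=\varphi_{s_i}$ and $\|\iota\|^2=J$. For $\kappa'\in\{\kappa,\kappa_0,\kappa^\dagger\}$,
$$
G_\kappa=SS^*,\qquad C_{\kappa'}=S\iota D\iota^*S^*,\qquad D=\operatorname{diag}\{\mu_h(\kappa')/\mu_h(\kappa)\}. \tag{A2}
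$$
Since $|D_h-1|\lesssim(1+|h|)^{-2}$ and $d\le3$, we have $\|D-I\|_2\lesssim1$.

Let $\hat T=S^*S$ and $T=\mathbb E\hat T$. Put $R=(I+uT)^{-1}$ and $F=g(T)$, and define $\hat R$ and $\hat F$ likewise from $\hat T$. For $x=(x_0;x_1,\dots,x_J)$ and $\bar x=J^{-1}\sum_{j\ge1}x_j$,
$$
\begin{aligned}
\langle x,Tx\rangle&=\sum_{j=1}^J\langle x_0+x_j,\Lambda(x_0+x_j)\rangle\\
&=J\langle x_0+\bar x,\Lambda(x_0+\bar x)\rangle+\sum_{j=1}^J\langle x_j-\bar x,E(x_j-\bar x)\rangle .
\end{aligned}\tag{A3}
$$

Change coordinates orthogonally to $x_0+\sqrt J\bar x\in\mathcal H$ and $J-1$ contrasts between workers. With $A=\sqrt JP+P^\perp$,
$$
T=A\Lambda A\oplus E^{\oplus(J-1)}.
$$
The map $\iota$ becomes $P+\sqrt JP^\perp=\sqrt JA^{-1}$, with values in the first summand. On each class, the Sherman–Morrison formula gives
$$
(I+u\Lambda A^2)^{-1}=(I-\chi fee^*)(I+u\Lambda)^{-1}. \tag{A4}
$$
Consequently,
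$$
g(A\Lambda A)=A(I+u\Lambda A^2)^{-1}\Lambda A=AYA,\qquad F\iota=\sqrt JAY .
$$
Since $Ye=fe/\Delta$, we have $e^*Ye=q/J$ and $\|P^\perp Ye\|^2=q^2\xi/J^2$. Expanding in blocks relative to $e$ now yields
$$
\|F\iota\|_2^2=\sum_\theta\mathcal N_\theta,\qquad \|F\|_2^2=\sum_\theta\mathcal D_\theta. \tag{A5}
$$
For $m=0$, both squared norms equal $J\operatorname{tr}g(\Lambda)^2$. Thus $\mathcal R_n=\|F\iota\|_2^2/\|F\|_2^2$ in all cases.

Finally,
$$
0\preceq Y'\preceq P^\perp fP^\perp\preceq g(E)\preceq E. \tag{A6}
$$
The third inequality holds because the compression of $(I+u\Lambda)^{-1}$ to $P^\perp\mathcal H$ dominates the inverse of the compression of $I+u\Lambda$. We will also use that $0\preceq B\preceq B'$ implies
$$
\|B'\|_2^2-\|B\|_2^2\ge\|B'-B\|_2^2. \tag{A7}
$$

### A.2 Proofs

The proofs use Lemmas 1–3 of Section A.3.

#### Proof of Proposition 1

Write $G=G_\kappa$, $u=\phi/v$, $V=(I+uG)^{-2}$ and $W=GV$. Differentiating (1) gives
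$$
v^2\partial_vL=v\operatorname{tr}(I+uG)^{-1}-z^\top Vz,\qquad v^2\partial_\phi L=v\operatorname{tr}g(G)-z^\top Wz .
$$
We evaluate these at the estimator and apply Lemma 3.

Because $(I+uG)^{-1}=I-ug(G)$, both its trace and $\operatorname{tr}V$ equal $N+O_\prec(N\ell)$. Hence
$$
\hat v^2\partial_vL=N(\hat v-1)+O_\prec(N\ell+\sqrt N).
$$
Optimality on an interval containing $1$ gives $|\hat v-1|\prec\ell+N^{-1/2}$.

Next, the identity $g(G)-W=ug(G)^2$ gives, with $\hat u=\hat t/\hat v$,
$$
\hat v^2\partial_\phi L=(\hat v-1)\operatorname{tr}g(G)+\hat u\operatorname{tr}g(G)^2-\operatorname{tr}(WC_{\hat\kappa})+O_\prec(H/\sqrt k).
$$
The first term is $O_\prec(N\ell^2+\sqrt N\ell)$, which is $o_p(H)$ by (A1). Lemmas 2 and 3 and the assumed convergence now give
$$
\hat v^2\partial_\phi L=\|F\|_2^2\,\{\hat t-\mathcal R(\hat t)+o_p(1)\}.
$$
The optimality condition in $\phi$ is therefore $\hat t=\operatorname{clip}\{\mathcal R(\hat t)+o_p(1)\}$. ∎

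#### Proof of Theorem 1

By Proposition 1 and Lemma 2, it suffices to show that $\sum_\theta|\mathcal N_\theta-\mathcal D_\theta|=o(H)$. We may assume $m\ge1$.

Equation (5) and Lemma 1 give $|\mathcal N_\theta-\mathcal D_\theta|\lesssim J$. If $m/k_n\to0$, the sum is $O(Jm)$, whereas $H\asymp Jk_n$.

If $m/k_N\to\infty$, then $J\rho\to0$. In this case, (5) and Lemma 1 give
$$
|\mathcal N_\theta-\mathcal D_\theta|\lesssim q^2\rho/\lambda_0+J\rho^2\lesssim J\rho\min(1,J\lambda_0).
$$
The sum is at most a constant times $J\rho\sum_h\min(1,N\mu_h)\lesssim J\rho k_N=o(H)$. ∎

#### Proof of Theorem 2

In all three cases, $M\to\infty$ and $H\asymp m(1+J\rho^2)$. Regard $\mathcal N_\theta$ and $\mathcal D_\theta$, divided by $1+J\rho^2$, as step functions on the cube. They are uniformly bounded by Lemma 1.

For almost every $\theta$,
$$
\Lambda/\rho\to\Lambda_*:=\operatorname{diag}(|\theta+l|^{-\alpha})
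$$
in trace norm, uniformly in $\kappa$. Dominated convergence therefore reduces the limit of $\mathcal R_n$ to pointwise limits. The argument applies along any convergent sequence of values of $(u,\kappa)$, so the convergence is locally uniform and the limit is continuous.

(a) Here $\rho$ has a limit in $(0,\infty)$ and $\chi\to1/a_1$. The terms of order $J$ dominate, so
$$
\mathcal R(u)=\frac{\int\|Y'\|_2^2}{\int\|g(E)\|_2^2},\qquad Y'=P^\perp fP^\perp-\frac{P^\perp fee^*fP^\perp}{a_1}.
$$
All coordinates of $e$ are positive and $f$ is not a multiple of the identity, so $P^\perp fe\ne0$. By (A6) and (A7), $\mathcal R(u)<1$ for every $u$. Proposition 1 and compactness give the claim.

(b) Here $\rho\to0$ and $J\rho\to\infty$. Hence $f/\rho\to\Lambda_*$, $\chi a_1\to1$ and $q\to1/u$. In the limit, $e^*\Lambda_*^re=Z_{r+1}/Z_1$. It follows that
$$
1+\xi\to\frac{Z_1Z_3}{Z_2^2},\qquad \frac{Y'}{\rho}\to\Lambda_*-\frac{\Lambda_*ee^*\Lambda_*}{e^*\Lambda_*e},\qquad \frac{g(E)}\rho\to P^\perp\Lambda_*P^\perp .
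$$
The squared Hilbert–Schmidt norms of the last two limits are the integrands of $I_1$ and $I_2$.

All three integrands in (3) are bounded, by Lemma 1. The limit of $Y'/\rho$ is nonzero, since $\Lambda_*$ has infinite rank. As in (a), its norm is strictly smaller than that of $P^\perp\Lambda_*P^\perp$. Hence $0<I_1<I_2$. The strict Cauchy–Schwarz inequality gives $c_+>1$.

Substitution in (4) yields
$$
\mathcal R(u)=\frac{c_++\zeta I_1u^2}{1+\zeta I_2u^2},
$$
with $\mathcal R=c_-$ if $\zeta=\infty$. This function is nonincreasing, with values in $[c_-,c_+]$. The clipping is therefore inactive, and $t-\mathcal R(t)$ has slope at least one. Proposition 1 gives convergence to its unique zero.

(c) Here $J\rho\to\varrho\in(0,\infty)$ and $J\rho^2\to0$. Thus $q\to q_*=\varrho Z_2/(Z_1+u\varrho Z_2)$, and
$$
\mathcal R(u)=\int q_*^2\,\frac{Z_1Z_3}{Z_2^2}\Big/\int q_*^2>1 .
$$
Proposition 1 and compactness complete the proof. ∎

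#### Proof of Theorem 3

The preceding argument shows that $\mathcal R=\int\mathcal N_\theta/\int\mathcal D_\theta$, computed with $\Lambda=\rho_\infty\Lambda_*$. The quantities $u^2\mathcal N_\theta$ and $u^2\mathcal D_\theta$ depend on $(u,\Lambda)$ only through $u\Lambda$. Hence $\mathcal R(u)=r(u\rho_\infty)$ for a function $r$ that depends only on $J$, $d$ and $\nu$.

Take $u=1$ and $\Lambda=\rho\Lambda_*$, and put $b_j=\sum_lf_l^j$. The operator $E$ has the same nonzero spectrum as $\Lambda^{1/2}P^\perp\Lambda^{1/2}$. By the Sherman–Morrison formula, applying $g$ to the latter gives the matrix with entries $f_l\mathbf 1_{l=l'}-f_lf_{l'}/b_1$. Therefore
$$
\|g(E)\|_2^2=b_2-\frac{2b_3}{b_1}+\frac{b_2^2}{b_1^2}.
$$
Direct expansion gives
$$
\|Y'\|_2^2=b_2-2\chi a_3+\chi^2a_2^2-\frac{2a_2-a_1^2}{\Delta^2}.
$$
By (5), $r(\rho)-1$ has the sign of
$$
\Gamma(\rho)=\int\Big\{\frac{J(a_2-a_1^2)-2a_2+a_1^2}{\Delta^2}-2\chi a_3+\chi^2a_2^2+\frac{2b_3}{b_1}-\frac{b_2^2}{b_1^2}\Big\}\,d\theta .
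$$

**Analyticity.** The vector $e$ does not depend on $\rho$. For complex $\rho$ with $|\arg\rho|<\pi/4$, we have $|f_l|\le\min(1,|\lambda_l|)$ and $|\arg f_l|<\pi/4$. Thus $|\Delta|\ge1$ and $|b_1|\ge\sum_l|f_l|/\sqrt2$. The integrand is holomorphic and uniformly bounded on this sector, so $\Gamma$ is analytic.

**Large $\rho$.** For each $\theta\neq0$, we have $a_j\to1$, $\Delta\to J$ and $\chi\to1-1/J$. The sum of the first three terms tends to $-1$. Riemann sums give
$$
b_j\sim\rho^{d/\alpha}\int_{\mathbb R^d}(1+|y|^\alpha)^{-j}\,dy .
$$
The beta integral then yields $b_{j+1}/b_j\to1-d/(j\alpha)$, so the sum of the last two terms tends to $1-d/\alpha$. Hence $\Gamma(\rho)\to-d/\alpha<0$.

**Small $\rho$.** The negative term in (5) is $O(\rho^2)$ by Lemma 1. The set on which $1\le\lambda_0\le2$ has measure of order $\rho^{d/\alpha}$. On this set, for $|l|=1$,
$$
\frac{q^2\xi}J\ge\frac{a_2-a_1^2}J\ge\frac{e_0^2e_l^2(f_0-f_l)^2}J\ge c_J\,\rho
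$$
with $c_J>0$. Since $1+d/\alpha<2$, it follows that $\Gamma(\rho)>0$ for small $\rho$.

The zero set $\mathcal Z_J$ of $\Gamma$ is therefore finite and nonempty. If $\rho_\infty\notin\mathcal Z_J$, then $t-\operatorname{clip}\{r(t\rho_\infty)\}$ is bounded away from zero near $t=1$. It is positive for all $t\ge1$ if $\rho_\infty>\max\mathcal Z_J$, and negative for all $t\le1$ if $\rho_\infty<\min\mathcal Z_J$. Proposition 1 gives the claims. ∎

#### Proof of Theorem 4

Let $r_U=z^\top Uz-w^{\dagger\top}Uw^\dagger-\operatorname{tr}U$ be the residual of (2) at the true parameter. In Lemma 3(c), the terms $\operatorname{tr}(UC_{\hat\kappa})$ cancel, so
$$
r_W\prec H/\sqrt k,\qquad r_V\prec\sqrt N+N\ell/\sqrt k .
$$

By Lemmas 2 and 3, the diagonal coefficients of (2) satisfy $w^{\dagger\top}Ww^\dagger\asymp H$ and $\operatorname{tr}V\asymp N$ with probability tending to one. The product of the other two coefficients is $O_\prec\{N\ell(N\ell+\sqrt N)\}=o_p(NH)$. The determinant is thus of order $NH$.

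Cramer's rule and (A1) give
$$
|\tilde\phi-1|\prec\frac1{\sqrt k}+\frac{\sqrt N\ell+N\ell^2/\sqrt k}{H}\lesssim\frac1{\sqrt k}.\qquad∎
$$

#### Proofs of the Comparison and Remarks in Section 5.3

**Independence score.** Let $m=0$ and evaluate at the true parameter, conditionally on the sites. The expected slope of $\partial_\phi L$ is $\operatorname{tr}g(G)^2\asymp H$. Its variance is at least $2\|\iota^*\hat F^2\iota\|_2^2$.

Let $\Pi$ project onto the $O(k_n)$ frequencies with $|h|\le n^{1/\alpha}$. Then $\|F\iota\Pi\|_2^2\gtrsim H$. By (A10) below, the same holds for $\hat F$ with probability tending to one. The Cauchy–Schwarz inequality gives $\|\iota^*\hat F^2\iota\|_2\gtrsim H/\sqrt{k_n}$.

**Remark 2.** The vector $e$ is now the coordinate vector for $l=0$. Section A.1 and Lemmas 1–3 hold with the same proofs. Since $\xi=0$ and $Y'=g(E)$, Equation (5) gives $\mathcal R_n=1$.

**Remark 3.** Put $y=(I+uG)^{-1/2}(z-X\gamma_0)$. By (A2), $\|\operatorname{Cov}y\|\lesssim J$. Estimating $\gamma$ replaces $y$ by $(I-\Pi)y$, where $\Pi$ projects onto the columns of $(I+uG)^{-1/2}X$.

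Each quadratic form in Lemma 3(c) therefore changes by a form in $y$ of bounded rank and norm. This change is $O_\prec(J)$, which the stated errors absorb when $J\le\sqrt k$. We may take $X$ to have orthonormal columns, so the grid argument in Lemma 3 applies with a finer polynomial mesh. ∎

### A.3 Technical Lemmas

**Lemma 1 (Bounds on one class).** Let $m\ge1$ and $b'=\sum_{l\ne0}f_l^2$. Then
$$
\lambda_0\gtrsim\rho,\qquad q\asymp\min(1,J\lambda_0),\qquad 0\le\xi\lesssim\rho/\lambda_0,\qquad \|Y'\|_2\le\|g(E)\|_2\le\operatorname{tr}E\lesssim\rho .
$$
Moreover, $\|g(E)\|_2^2-\|Y'\|_2^2\lesssim1$, and
$$
\mathcal N_\theta\asymp\mathcal D_\theta\asymp q^2+Jb',\qquad b'\asymp\min(\rho^2,\rho^{d/\alpha}).
$$

**Proof.** The largest eigenvalue is $\lambda_0$, and $\lambda_l\asymp\rho|l|^{-\alpha}$ for $l\ne0$. This gives the order of $b'$, as well as $e_0^2\gtrsim1$ and $1-e_0^2\lesssim\rho/\lambda_0$. Hence $a_1\asymp f_0\asymp\min(1,\lambda_0)$, which gives the order of $q$.

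The bound on $\xi$ follows from $0\le a_2-a_1^2\le f_0^2(1-e_0^2)$. Also, $\operatorname{tr}E=\sum_l\lambda_l(1-e_l^2)\lesssim\rho$, and (A6) gives the two norm inequalities.

Since $E$ is a compression of $\Lambda$ of codimension one, and $Y\succeq0$ is $f$ minus a positive rank-one operator, eigenvalue interlacing shows that
$$
\|g(E)\|_2^2,\ \|Y\|_2^2\in[b',\,b'+f_0^2].
$$
Combining this with $\|g(E)\|_2\lesssim\rho$ gives $\|g(E)\|_2^2\asymp b'$. Finally, $\|Y\|_2^2=\|Y'\|_2^2+q^2(1+2\xi)/J^2$ and $\mathcal N_\theta\ge J\|Y\|_2^2$. The remaining claims follow from (4). ∎

**Lemma 2 (Population bounds).** For all $m\ge0$,

(a) $\|F\|_2^2\asymp\|F\iota\|_2^2\asymp H$;

(b) $\|F\iota\|^2\lesssim H/k$ and $\|T^{1/2}R\iota\|^2\lesssim J\bar\rho$;

(c) $\|R^{1/2}\psi_i\|^2+\|\iota^*R\psi_i\|^2\lesssim\ell$, wherever the site $s_i$ lies.

**Proof.** For $m=0$, we have $T=\Lambda^{\oplus J}$ and $k=k_n$. The claims then follow from $\sum_h\min(1,n\mu_h)^r\asymp k_n$ for $r=1,2$. Now let $m\ge1$.

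(a) By (A5) and Lemma 1, both squared norms have order
$$
\min(m,k_N)+Jm\min(\rho^2,\rho^{d/\alpha}).
$$
This has order $Jk_n$ for $m\le k_n$, order $m(1+J\rho^2)$ for $k_n\le m\le k_N$, and order $k_N$ for $m\ge k_N$. In each case it has order $H$.

(b) We have
$$
\|F\iota\|^2\le\min\big(J/u^2,\ \max_\theta\mathcal N_\theta\big)\lesssim\min(J,1+J\rho^2)\lesssim H/k .
$$
Since $\iota=P+\sqrt JP^\perp$ and $\|T^{1/2}P^\perp\|^2=\|E\|\lesssim\rho$, we also have $\|T^{1/2}R\iota\|^2\lesssim\min(J,1+J\rho)\lesssim J\bar\rho$.

(c) Let $s_i$ belong to worker $j$, and write $\varphi=\varphi_{s_i}$ and $\psi=\psi_i$. We use the formula
$$
\|R^{1/2}\psi\|^2=\sup_x\frac{\langle x_0+x_j,\varphi\rangle^2}{\langle x,(I+uT)x\rangle}.
$$
The component of $\psi$ in the first summand is $\psi^0=J^{-1/2}A\varphi$.

*Case $m\le k_n$.* By the first line of (A3), the denominator is at least $\langle x_0+x_j,(I+u\Lambda)(x_0+x_j)\rangle$. Hence
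$$
\|R^{1/2}\psi\|^2\le\sum_h\frac{\mu_h}{1+un\mu_h}\lesssim\frac{k_n}n=\ell .
$$
Also, $\iota^*R\psi=(I+u\Lambda A^2)^{-1}\varphi$. By (A4) and $\|\chi fee^*\|\le\sqrt{1+\xi}\lesssim1$, its squared norm obeys the same bound.

*Case $m>k_n$.* On each class, subtract from $\varphi$ the multiple of $e$ that cancels the coordinate $l=0$. Every other coordinate of the difference has modulus at most $2\sqrt{\lambda_l/n}$. Since $m\ge k$, this gives
$$
\|P^\perp\varphi\|^2\lesssim m\rho/n\lesssim\ell .
$$
With $y=x_0+\bar x$, the second line of (A3) bounds the denominator below by $\langle y,(I+uJ\Lambda)y\rangle+\|x_j-\bar x\|^2$. The Cauchy–Schwarz inequality gives
$$
\|R^{1/2}\psi\|^2\le\sum_h\frac{\mu_h}{1+uN\mu_h}+\|P^\perp\varphi\|^2\lesssim\frac{k_N}N+\ell\lesssim\ell .
$$
Finally, $R=I-uF$ yields
$$
\iota^*R\psi=PR\psi^0+P^\perp RP^\perp\varphi-u\sqrt JP^\perp FP\varphi .
$$
The first two terms have squared norm $O(\ell)$ by the bounds just proved. On each class, $J\|P^\perp Fe\|^2=q^2\xi\lesssim\rho/\lambda_0$ and $|\langle e,\varphi\rangle|^2\lesssim\lambda_0/n$. The third term therefore has squared norm $O(m\rho/n)=O(\ell)$. ∎

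For the last lemma we use three published inequalities. Let $X_1,\dots,X_N$ be independent centered random operators with $\|X_i\|_2\le b$. Pinelis (1994, Theorem 3.5) gives
$$
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|_2\ge x\Big)\le2\exp\{-x^2/(2Nb^2)\}. \tag{A8}
$$
Suppose also that $\|\sum_i\mathbb EX_iX_i^*\|$ and $\|\sum_i\mathbb EX_i^*X_i\|$ are at most $\sigma^2$, where $\sigma\ge b$. Then, for $x\ge2\sigma$,
$$
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|>x\Big)\le4(2N+1)\exp\{-x^2/(4\sigma^2+2bx/3)\}. \tag{A9}
$$
This is Theorem 7.3.1 of Tropp (2015), after adding $\sigma^2$ times a rank-one projection to one variance bound, which makes the intrinsic dimension at most $2N+1$. It extends to Hilbert–Schmidt operators by finite-rank approximation.

Lastly, let $y\sim\mathcal N(0,\Sigma)$ and $U\succeq0$. By Laurent and Massart (2000, Lemma 1), for $x\ge1$ and with probability at least $1-2\exp(-x)$,
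$$
|y^\top Uy-\operatorname{tr}(U\Sigma)|\le4x\,\|U^{1/2}\Sigma U^{1/2}\|_2 .
$$

**Lemma 3 (Sample bounds).** Let $G=G_\kappa$, $V=(I+uG)^{-2}$ and $W=GV$. Then

(a) $\operatorname{tr}g(G)^2=\|F\|_2^2+O_\prec(H\sqrt{k/n})$ and $\operatorname{tr}(WC_\kappa)=\|F\iota\|_2^2+O_\prec(H\sqrt{k/n})$;

(b) $\operatorname{tr}W\le\operatorname{tr}g(G)\prec N\ell$ and $\operatorname{tr}(VC_\kappa)\prec N\ell$;

(c) the quadratic forms satisfy
$$
\begin{aligned}
z^\top Wz&=\operatorname{tr}W+\operatorname{tr}(WC_\kappa)+O_\prec(H/\sqrt k),\\
z^\top Vz&=\operatorname{tr}V+\operatorname{tr}(VC_\kappa)+O_\prec(\sqrt N+N\ell/\sqrt k),
\end{aligned}
$$
and the same holds for $w^\dagger$ without the terms $\operatorname{tr}W$ and $\operatorname{tr}V$.

These bounds also hold at any data-dependent $(u,\kappa)$ in a fixed compact set, with $F$ and $\iota$ evaluated at the nearest point of a grid of mesh $N^{-3}$.

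**Proof.** *Operator bounds.* Fix $(u,\kappa)$, and put $\psi_i'=R^{1/2}\psi_i$ and $\psi_i''=\iota^*R\psi_i$. By Lemma 2, their squared norms are $O(\ell)$, and
$$
\Big\|\sum_i\mathbb E\,\psi_i'\otimes\psi_i'\Big\|=\|F\|\lesssim1,\qquad \Big\|\sum_i\mathbb E\,\psi_i''\otimes\psi_i''\Big\|\lesssim J\bar\rho .
$$
Let $\Xi=R^{1/2}(\hat T-T)R^{1/2}$. Apply (A8) and (A9) to the centered versions of $\psi_i'\otimes\psi_i'$, $\psi_i'\otimes\psi_i''$ and $\psi_i''\otimes\psi_i''$. This gives
$$
\|\Xi\|^2\prec\ell,\qquad \|\Xi\|_2^2+\|\Xi R^{1/2}\iota\|_2^2\prec N\ell^2,
$$
$$
\|\Xi R^{1/2}\iota\|^2\prec\ell J\bar\rho,\qquad \|\hat T^{1/2}R\iota\|^2\prec J\bar\rho .
$$

Outside an event of superpolynomially small probability, $\Omega=(I+u\Xi)^{-1}$ has norm at most $2$. We have
$$
\hat R=R^{1/2}\Omega R^{1/2},\qquad \hat F-F=(R-\hat R)/u=R^{1/2}\Omega\,\Xi R^{1/2}.
$$
By (A1),
$$
\|\hat F-F\|_2^2+\|(\hat F-F)\iota\|_2^2\prec Hk/n,\qquad \|(\hat F-F)\iota\|^2\prec H/n. \tag{A10}
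$$

Similarly,
$$
\hat T^{1/2}\hat R\iota=\hat T^{1/2}R\iota-u\,\hat T^{1/2}R^{1/2}\,\Omega\,\Xi R^{1/2}\iota .
$$
Here $\|\hat T^{1/2}R^{1/2}\|^2=\|F+\Xi\|\prec1$ and $\|\hat T^{1/2}R\iota\|_2^2=\sum_i\|\psi_i''\|^2\lesssim N\ell$. Therefore
$$
\|\hat T^{1/2}\hat R\iota\|_2^2\prec N\ell,\qquad \|\hat T^{1/2}\hat R\iota\|^2\prec J\bar\rho. \tag{A11}
$$

*Parts (a) and (b).* For $U\in\{W,V\}$, put $\Phi_U=\iota^*S^*US\iota$. Then
$$
\operatorname{tr}\Phi_U=\operatorname{tr}(UC_\kappa),\qquad \Phi_W=\iota^*\hat F^2\iota,\qquad \Phi_V=\iota^*\hat T\hat R^2\iota .
$$
The operators $G$ and $\hat T$ have the same nonzero spectrum. Part (a) thus follows from (A10) and Lemma 2. Part (b) follows from (A11) and from $\operatorname{tr}g(G)=\sum_i\langle\psi_i',\Omega\psi_i'\rangle$.

*Part (c).* We use $\|B^*B\|_2\le\|B\|\,\|B\|_2$. Lemma 2, (A10) and (A11) give
$$
\|\Phi_W\|_2\prec H/\sqrt k,\qquad \|\Phi_V\|_2\prec\sqrt{N\ell J\bar\rho}=N\ell/\sqrt k .
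$$
Given the sites, (A2) shows that $z^\top Uz$ has mean $\operatorname{tr}U+\operatorname{tr}(\Phi_UD)$. Replacing $D$ by $I$ changes this by at most $\|\Phi_U\|_2\|D-I\|_2\lesssim\|\Phi_U\|_2$.

By the inequality of Laurent and Massart, the deviation from the mean is $O_\prec(\|U\|_2+\|\Phi_U\|_2)$. Since $\|V\|_2\le\sqrt N$ and $\|W\|_2\le\|\hat F\|_2\prec\sqrt H\le H/\sqrt k$, part (c) follows for $z$. The proof for $w^\dagger$ is the same, without the noise term.

*Data-dependent parameters.* A union bound gives (a)–(c) simultaneously on the grid. The entry of $Q_\kappa$ at sites $s$ and $s'$ is
$$
\sum_\theta\frac{\big\{\sum_h\mu_h\exp(2\pi\mathrm i\,h\cdot s)\big\}\big\{\sum_h\mu_h\exp(-2\pi\mathrm i\,h\cdot s')\big\}}{\sum_h\mu_h},
$$
where the inner sums run over the class $\theta$. Since $|\partial_\kappa\mu_h|\lesssim\mu_h$, the entries of $G_\kappa$ and $C_\kappa$ and their derivatives are bounded uniformly in $m$.

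Together with $\|z\|^2+\|w^\dagger\|^2\prec N$, this shows that every sample trace and quadratic form in the statement has Lipschitz constant $O_\prec(N^2)$ in $(u,\kappa)$. Moving to the nearest grid point costs $O_\prec(1/N)$, which the stated errors absorb. ∎
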